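# The effective training-set size of instance-based learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much of its training set the $k$-nearest neighbor classifier ($k$-NN) puts to use. We define the effective size of $N$ training instances as the least number with which a single rival algorithm matches the classifier, tuned over at most $k$ neighbors, on every target concept, with or without noise. For $d$ uniform Boolean attributes we find the exact exponent of this quantity, for training sets of size up to $2^{(1-\gamma)d}$. When $N$ is polynomial in $d$ and $k=d^b$ with $b$ not an integer, the effective size is $\Theta(d^{\lfloor b\rfloor})$, whatever $N$ is. For fixed $k$, exponentially many instances are worth only polynomially many. Above an explicit critical value of $k$, the effective size is $N^{1-o(1)}$. In particular, $k$-NN learns signs of random homogeneous polynomials, of any degree up to nearly $d/2$, with the information-theoretically optimal exponent. We also prove an upper bound for independent nominal attributes with unknown probabilities, which covers every rule based on the distances and labels of $k$ neighbors.

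*Keywords:* Instance-based learning; $k$-Nearest neighbor classifier; Average-case analysis; Storage requirement; Polynomial threshold function

## 1. Introduction

An instance-based learner keeps its training set and postpones generalization until a test instance arrives. The standard example is the $k$-nearest neighbor classifier ($k$-NN), which takes a vote among the $k$ stored instances closest to the test instance. Its principal cost is the number $N$ of instances that must be collected and stored.

The classical analyses compare $k$-NN with the Bayes rule or with the target concept. Cover and Hart [3] bounded its limiting risk, and Stone [17] proved its consistency. Aha et al. [1] gave PAC bounds for an instance-based algorithm. Hall et al. [7] found the asymptotically best $k$ for smooth densities, and Chaudhuri and Dasgupta [2] obtained rates in general metric spaces. These results say when the classifier succeeds. They do not say whether it needed all of its instances to do so.

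Average-case analysis suggests that the answer depends strongly on $k$. Langley and Iba [9] computed the expected accuracy of 1-NN for conjunctions, and Okamoto and Yugami [14] computed that of $k$-NN for $m$-of-$n$ concepts with irrelevant attributes and noise. In the numerical results of [14], the storage requirement of 1-NN grows exponentially with the number of irrelevant attributes, while that of the best $k$-NN grows almost linearly. The best $k$ is roughly proportional to $N$. These observations concern a few small concepts, and the authors asked for a tractable analysis of broader concept classes and non-Boolean attributes.

A general high-dimensional theory exists for kernel regression. With $d^b$ instances on the sphere or the cube, it fits the part of the target of degree at most $\lfloor b\rfloor$ [6,12]. Less is known about local averaging. Simon [16] proposed a spectral description of the error of 1-NN, and Zavatone-Veth and Pehlevan [20] studied kernel smoothing of single-index targets with exponentially many instances by methods of statistical physics. Weinberger and Shayevitz [19] studied Boolean functions that equal the sign of their own smoothed version, and Polyanskiy [15] studied averages over Hamming spheres. To our knowledge, no earlier work determines how many instances are needed to match $k$-NN on all concepts.

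In this paper we call that number the *effective size* of the training set. We show that the accuracy of $k$-NN is limited by that of polynomial threshold functions of an explicit degree. We also show that it learns so many concepts of essentially that degree that no rival can do with fewer instances than their dimension.

First, for $d$ uniform Boolean attributes, we obtain matching upper and lower bounds (Theorems 8 and 9). For polynomial $N$, the degree is set by $k$ and not by $N$, in contrast to kernel regression. Thus the common choice $k=\sqrt N$ is matched on every concept by a rival that sees at most about $\sqrt N$ instances. Likewise, 1-NN with $2^{0.99d}$ instances is matched by a polynomial-time rival. With enough neighbors, on the other hand, no rival improves the exponent of $N$.

Next, we allow nominal attributes with unknown probabilities and arbitrary weighting of the neighbors (Theorem 13). There too, an exponentially large training set has subexponential effective size unless $k$ is itself exponential.

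We end with the limits of the analysis. The longer proofs are in the appendices.

## 2. Problem description

An instance $x$ has $d$ attributes and is drawn from a distribution $\mu$. Its label $Y\in\{-1,1\}$ has conditional mean $g(x)$. The function $g$ is arbitrary, and a noise-free concept is a $g$ with values $\pm1$. Irrelevant attributes are counted in $d$. The three types of noise in [14], applied to both training and test instances, only change $g$ and the attribute probabilities.

The classifier stores $N$ independent labeled instances and uses the Hamming distance. Ties in the distance and in the vote are broken at random. For $1\le k<N$, we write $\mathscr A(g;N,k)$ for its expected accuracy on an independent test instance.

Until Section 4, $\mu$ is uniform on $\{-1,1\}^d$ and $N\le2^{(1-\gamma)d}$. The numbers $\gamma\in(0,1)$ and $\varepsilon\in(0,\frac12)$ are fixed, limits are taken as $d\to\infty$, and logarithms are natural. Positive constants $c,C$ may depend on the fixed parameters.

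**Definition 1.** The *effective size* $W=W_\varepsilon(d,N,k)$ is the least $M$ for which some learning algorithm, given $M$ training instances, has expected accuracy at least
$$\max_{k'\le k}\mathscr A(g;N,k')-\varepsilon\qquad\text{for every }g.$$

The rival does not know $g$, whereas the number $k'$ of neighbors may be tuned to $g$.

**Definition 2.** Let $H(u)=-u\log u-(1-u)\log(1-u)$. For $0<\rho<1$, put
$$J(\rho)=\log2-H\Big(\frac{1-\rho}2\Big),\qquad \tau(\rho)=\frac{1-\sqrt{1-\rho^2}}2 .$$
For $0\le u\le\frac12$, let $q_\rho(u)$ be the largest modulus of a root of $(1-u)q^2-\rho q+u=0$, and put
$$I_\rho(\sigma)=\int_0^\sigma\log\frac1{q_\rho(u)}\,du .$$

The function $J$ is convex, with $\rho^2/2\le J(\rho)\le\rho^2$, and $\rho^2/4\le\tau(\rho)\le\rho^2/2$. We define $\rho_0<1$ by $J(\rho_0)=(1-\gamma)\log2$. For $u\le\tau(\rho)$,
$$q_\rho(u)=\frac{\rho+\sqrt{\rho^2-4u(1-u)}}{2(1-u)}. \tag{1}$$
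This decreases from $\rho$ to $\rho/(1+\sqrt{1-\rho^2})\ge\rho/2$. Hence $I_\rho$ is convex on $[0,\tau(\rho)]$, with slope at least $\log(1/\rho)$. Eq. (1) also shows that if $\rho'/\rho\to1$ and $s\le d\min(\tau(\rho),\tau(\rho'))$, then
$$dI_{\rho'}(s/d)=dI_\rho(s/d)+o(s). \tag{2}$$

Let $a_\rho(u)=\operatorname{arcosh}\max\{1,\rho/(2\sqrt{u(1-u)})\}$. Then $q_\rho(u)=\sqrt{u/(1-u)}\,e^{a_\rho(u)}$, so $2I_\rho'=H'-2a_\rho$. Moreover $2\int_0^{1/2}a_\rho=J(\rho)$. Indeed, both sides vanish as $\rho\to0$, and the derivative of the left side is
$$\int_0^{\tau(\rho)}\frac{2\,du}{\sqrt{\rho^2-4u(1-u)}}=\operatorname{artanh}\rho=J'(\rho).$$
Therefore
$$J(\rho)+2I_\rho(\sigma)=H(\sigma)+2\int_\sigma^{1/2}a_\rho(u)\,du . \tag{3}$$
The last integral is nondecreasing in $\rho$, and it vanishes exactly when $\sigma\ge\tau(\rho)$.

**Definition 3.** Let $\chi_S(z)=\prod_{i\in S}z_i$, and let $|z|$ be the number of entries of $z$ equal to $-1$. The normalized Krawtchouk polynomial $\phi_j(w)=\phi^{(d)}_j(w)$ is the average of $\chi_S(z)$ over $|S|=j$ and $|z|=w$.

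Either $S$ or $z$ may be held fixed in this average. We use the standard relations
$$\phi_j(w)=\phi_w(j),\qquad |\phi_{d-j}(w)|=|\phi_j(w)|, \tag{4}$$
$$(1-j/d)\,\phi_{j+1}(w)+(j/d)\,\phi_{j-1}(w)=(1-2w/d)\,\phi_j(w). \tag{5}$$

## 3. Analysis in the uniform Boolean domain

We first bound the accuracy of $k$-NN on an arbitrary concept. We then exhibit concepts that it learns, and combine the two bounds.

### 3.1. Expected accuracy

We begin with a standard conditioning argument (see, e.g., [2]), which is valid for any $\mu$. Fix a test instance $x$. Define the rank of a training instance as the mass of the instances strictly closer to $x$, plus an independent uniform fraction of the mass at the same distance. The ranks are independent and uniform on $[0,1]$. The $(k+1)$th smallest rank $\alpha$ thus has the $\mathrm{Beta}(k+1,N-k)$ distribution, whatever $x$ and $g$ are.

Let $r$ be the least radius for which the closed ball around $x$ has mass at least $\alpha$. Given $\alpha$, the $k$ neighbors, in random order, are independent draws from a distribution $K_\alpha(x,\cdot)$. Its density with respect to $\mu$ is $1/\alpha$ at distances below $r$, a constant at most $1/\alpha$ at distance $r$, and zero beyond. The labels of the neighbors are therefore independent with mean $K_\alpha g(x)$.

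Let $\Phi_k(m)$ be the mean of the majority vote of $k$ independent labels of mean $m$. Then
$$\mathscr A(g;N,k)=\tfrac12+\tfrac12\,\mathbb E_{\alpha,x}\big[g(x)\,\Phi_k(K_\alpha g(x))\big]. \tag{6}$$
For $k=2h+1$ we have $\Phi_k'(m)=k\binom{2h}h4^{-h}(1-m^2)^h\le\sqrt k$, and $\Phi_{k+1}=\Phi_k$. Extend $\Phi_k$ by constants outside $[-1,1]$. It is then $\sqrt k$-Lipschitz and rises monotonically from $-1$ to $1$. In particular, $\Phi_k(m)=\mathbb E\operatorname{sgn}(m-\theta)$ for a suitable random threshold $\theta$.

For uniform $\mu$, the radius $r$ does not depend on $x$, and $K_\alpha\chi_S=\lambda_{|S|}\chi_S$ for numbers $\lambda_j=\lambda_j(\alpha)$. For $|S|=j\ge1$, pairing the points that differ only in one fixed coordinate of $S$ gives
$$\sum_{|z|\le w}\chi_S(z)=\binom{d-1}w\phi^{(d-1)}_{j-1}(w).$$
Now $K_\alpha$ is a mixture of the averages over the balls of radii $r-1$ and $r$. So for some $\vartheta\in[0,1]$ independent of $j$,
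$$\lambda_j=\lambda_1\big[\vartheta\,\phi^{(d-1)}_{j-1}(r-1)+(1-\vartheta)\,\phi^{(d-1)}_{j-1}(r)\big]. \tag{7}$$

For $s<d/2$, let $\mathscr V_s$ be the span of the $\chi_S$ with $|S|\le s$ or $|S|>d-s$. Its members are polynomials of degree $s$, plus the full parity times polynomials of degree $s-1$. Let $\mathrm{opt}_s(g)$ be the highest accuracy of a classifier $\operatorname{sgn}p$ with $p\in\mathscr V_s$, and put
$$\Lambda_s=\max_{s<j\le d-s}|\lambda_j|.$$
By Parseval's identity, $K_\alpha g$ is within $\Lambda_s$ in $L^2$ of its projection $p$ on $\mathscr V_s$. Also, $\Phi_k(p)$ is an average of classifiers $\operatorname{sgn}(p-\theta)$. Hence Eq. (6) gives
$$\mathscr A(g;N,k)\le\mathrm{opt}_s(g)+\mathbb E_\alpha\min\{1,\sqrt k\,\Lambda_s\}. \tag{8}$$

The classifiers $\operatorname{sgn}p$ form a class of VC dimension at most $\dim\mathscr V_s$. Maximizing empirical accuracy over a class of VC dimension $V$ with $M$ instances loses at most $C\sqrt{V/M}$ in expectation [4]. Therefore, if the last term of Eq. (8) is at most $\varepsilon/2$ for every $k'\le k$, then
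$$W\le C\sum_{j\le s}\binom dj\le Ce^{dH(s/d)}. \tag{9}$$

To estimate $\Lambda_s$ we use the following claim. The use of successive ratios and the resulting exponent come from coding theory [8,11], and part (c) is a discrete form of Sonin's argument [18]. We give a proof because we need bounds that lose no power of $d$.

**Claim 4.** *Let $0<w<d$, $\rho=1-2w/d$ and $\phi_j=\phi_j(w)$. For $s\le j\le d-s$,*
$$(1-\rho^2)\phi_j^2\le2(\phi_s^2+\phi_{s+1}^2).$$
*If moreover $\rho>0$ and $s\le\tau(\rho)d$, then*

(a) *$q_\rho(j/d)\le\phi_{j+1}/\phi_j\le\rho$ for $0\le j\le s$;*

(b) *$e^{-dI_\rho(s/d)}\le\phi_s\le e^{-dI_\rho(s/d)+\sqrt{2s}}$;*

(c) *$|\phi_j|\le\sqrt2\,\phi_s$ for $s\le j\le d-s$.*

We call a sequence of triples $(N,k,\rho)$ *regular* if $\rho\le\rho_0$ and $\log(N/k)=(1+o(1))\,dJ(\rho)\to\infty$.

**Claim 5.** *We always have $dJ(\lambda_1)\le\log(1/\alpha)$. For a regular sequence, with probability tending to one,*
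$$1-2r/d=(1+o(1))\rho\qquad\text{and}\qquad\lambda_1\le(1+o(1))\rho .$$

**Claim 6.** (a) *Fix $\eta>0$, and let $(N,k,\rho)$ be regular. Suppose that $s\to\infty$, $s\le(1-\eta)\tau(\rho)d$ and $\log k\le2dI_\rho(s/d)-\eta s$. Then $\sqrt k\,\Lambda_s\to0$ in probability.*

(b) *Fix $s\ge0$ and $\zeta\in(0,\frac12)$, and define $\bar\rho$ by $dJ(\bar\rho)=\log(N/\zeta)$. For large $d$ and every $k<N$, with probability at least $1-2\zeta$,*
$$\Lambda_s\le C\,(\bar\rho+C_sd^{-1/2})^{s+1},$$
*where $C$ depends only on $\gamma$, and $C_s$ only on $s$.*

### 3.2. Random concepts

For a matching lower bound we need many concepts that $k$-NN learns. Let the $\xi_S$ be independent standard normal variables. The *random concept of degree $s$* is the noise-free concept
$$f=\operatorname{sgn}P,\qquad P(x)=\binom ds^{-1/2}\sum_{|S|=s}\xi_S\chi_S(x). \tag{10}$$

Write $P(x)=\langle\xi,v_x\rangle$. The $v_x$ are unit vectors, and $\mathbb E\,v_xv_x^{\mathsf T}$ is the identity divided by $\binom ds$. Suppose that a learner is told even the real values of $P$ at its $M$ training instances. It then knows only $\Pi\xi$, where $\Pi$ is an orthogonal projection of rank at most $M$. Its best guess for $f(x)$ is $\operatorname{sgn}\langle\Pi\xi,v_x\rangle$.

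By Sheppard's formula [13], standard normal variables with correlation $t$ have signs with correlation $\frac2\pi\arcsin t$. The best guess is thus correct with probability at most $\frac12+\frac12\|\Pi v_x\|$. Since $\mathbb E_x\|\Pi v_x\|^2\le M/\binom ds$, the accuracy of any learner, averaged over $f$, is at most
$$\frac12+\frac12\sqrt{M\Big/\binom ds}. \tag{11}$$

**Claim 7.** *Fix $\eta>0$, and let $(N,k,\rho)$ be regular. Suppose that $1\le s\le(1-\eta)\tau(\rho)d$, that $\rho^s\to0$, and that*
$$\log k-2dI_\rho(s/d)-\eta s\to\infty .$$
*Then $\mathbb E_f\,\mathscr A(f;N,k)\to1$ for the random concept of degree $s$. Consequently, by Eq. (11),*
$$W\ge(1-2\varepsilon-o(1))^2\binom ds .$$

The difficulty is that taking the sign creates components of lower degree, and $K_\alpha$ can favor these over the signal by an exponential factor. Appendix C shows that their contribution is nevertheless negligible throughout the stated range.

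### 3.3. Predicted behavior

#### 3.3.1. Effective size

Define $\rho\in(0,\rho_0]$ and $\sigma\in[0,\frac12)$ by
$$dJ(\rho)=\log(N/k),\qquad 2dI_\rho(\sigma)=\log k. \tag{12}$$
By Eq. (3) the solution exists, and it is unique. Informally, $\rho$ is the correlation between a test instance and its neighbors, and $\sigma d$ is the highest degree that their vote can detect. Our main result is the following.

**Theorem 8.** *If $\sigma d\to\infty$, then*
$$\log W_\varepsilon(d,N,k)=(1+o(1))\,dH(\sigma).$$

When the degree stays bounded, we have the following counterpart.

**Theorem 9.** (a) *If $\log N=d^{o(1)}$ and $k=d^{b+o(1)}$ for a fixed non-integer $b>0$, then $W=\Theta(d^{\lfloor b\rfloor})$.*

(b) *If $k$ is fixed, then $W\le d^{C}$ for large $d$ and all $N\le2^{(1-\gamma)d}$, where $C=C(k,\gamma,\varepsilon)$.*

#### 3.3.2. Effect of the parameter k

Theorem 9(a) says that the effective size is at most $k$, however large the polynomial $N$ is. This behavior persists for larger $k$. If $\log N=d^{o(1)}$ and $k$ is superpolynomial, then $\sigma d\to\infty$ and both $\sigma$ and $\rho^2$ are at most $d^{-1+o(1)}$. Hence
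$$dH(\sigma)-\log k=2d\int_0^\sigma a_\rho=o(\sigma d\log d),$$
and Theorem 8 gives $W=k^{1+o(1)}$.

If instead $N$ is exponential, $k\to\infty$ and $\log k=o(d)$, then $\sigma d\sim\log k/(2\log(1/\rho))$. Theorem 8 then gives
$$\log W\sim\frac{\log k}{2\log(1/\rho)}\,\log\frac d{\log k}. \tag{13}$$
For example, with $k=d$ neighbors, exponentially many instances are worth $d^{\Theta(\log d)}$.

#### 3.3.3. Storage requirement

Combining Eq. (8) with Claim 6(b) for $\zeta=\varepsilon/4$, and using $\bar\rho^2\le2\log(N/\zeta)/d$, we obtain the next corollary. (It is trivial for $N>2^{d/2}$.)

**Corollary 10.** *Fix $s\ge0$. If $\mathscr A(g;N,k)\ge\mathrm{opt}_s(g)+\varepsilon$ for some $g$, then*
$$\log(2N)\ge c\,d\,k^{-1/(s+1)},$$
*where $c=c(s,\varepsilon)>0$.*

For $s=0$ the competitors are the two constant classifiers. Thus the exponential storage requirement of 1-NN, observed in [9,14] for particular concepts, holds for every concept on which 1-NN is to beat the majority class.

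#### 3.3.4. Critical value of k

Define $\sigma_N<\frac12$ by $dH(\sigma_N)=\log N$, and put
$$k^*=N\exp\Big(-dJ\big(2\sqrt{\sigma_N(1-\sigma_N)}\big)\Big). \tag{14}$$
By Eqs. (3) and (12), $dH(\sigma)\le\log N$, with equality exactly when $k\ge k^*$. For superpolynomial $N$ and $k\ge k^*$, we therefore have $W=N^{1-o(1)}$.

When $\log N=o(d)$, Eq. (14) gives $k^*=N^{1-o(1)}$, in line with the large optimal values of $k$ reported in [14]. For $N=2^{d/2}$ it gives $k^*\approx N^{0.39}$. With $k$ chosen appropriately, $k$-NN essentially meets the bound (11).

**Corollary 11.** *For a suitable $k$, the average accuracy of $k$-NN on the random concept of degree $s$ tends to one in each of the following cases:*

(a) *$s\ge1$ is fixed and $N/\binom ds\to\infty$;*

(b) *$s\to\infty$, $s\le d/2$ and $N\ge\binom ds^{1+\eta}$ for a fixed $\eta>0$.*

*With $o(\binom ds)$ instances, no algorithm has average accuracy above $\frac12+o(1)$.*

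#### 3.3.5. Computational cost

Maximizing empirical accuracy over $\mathscr V_s$ may be expensive. It can be replaced by a direct simulation of $k$-NN, built on the low-degree algorithm of Linial et al. [10].

**Corollary 12.** *The upper bounds of Theorems 8 and 9(b) are attained by learners that use a number of arithmetic operations polynomial in $d$ and in their own sample size.*

The simulation reproduces the accuracy of $k$-NN from both sides. For fixed $k$, the expected accuracy at any $N\le2^{(1-\gamma)d}$ can thus be estimated to any fixed precision from polynomially many instances of an unknown concept.

## 4. Analysis in a domain with nominal attributes

We now let each attribute range over a finite set with at least two values. Fix $p_0>0$. A distribution $\mu$ is *admissible* if the attributes are independent, every value has probability at least $p_0$, and $N\le e^{h(\mu)-\gamma d}$, where $h(\mu)$ is the entropy of an instance. The last condition keeps the training set too small to serve as a lookup table.

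We also enlarge the class of algorithms. A *$k$-neighbor rule* predicts by any fixed, possibly randomized, function of the multiset of pairs (distance, label) of the $k$ nearest instances. Examples are $k'$-NN for $k'\le k$ and distance-weighted voting [5].

**Theorem 13.** *Let $d$ be large, $1\le k<N$ and $\ell=\log(kd)$. For any list of at most $N$ $k$-neighbor rules, there is a learner that uses at most*
$$\exp\big(C\,\ell\log(2+d/\ell)\big),\qquad C=C(p_0,\gamma,\varepsilon),$$
*instances and has the following property. For every admissible $\mu$ and every $g$, its expected accuracy is at least that of the best rule in the list trained on $N$ instances, minus $\varepsilon$. The learner knows neither $\mu$ nor $g$.*

The bound is $d^{O(\log d)}$ for polynomial $k$, and $e^{o(d)}$ whenever $k=e^{o(d)}$. By Eq. (13), it is sharp up to the value of $C$ when $N$ is exponential and $d\le k\le e^{o(d)}$.

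The eigenvalue formula (7) is not available here. The proof instead dominates $K_\alpha$ by a product kernel and counts singular values through traces.

## 5. Concluding remarks

We have measured $k$-NN by the number of instances that a rival needs in order to match it on all concepts. In the uniform Boolean domain this number is governed by a single degree, given by Eq. (12). Small values of $k$ waste almost the whole training set on every concept, while values above $k^*$ waste nothing in the exponent. The first phenomenon extends to independent nominal attributes and to all rules based on the distances and labels of the neighbors.

Several questions remain. Theorem 8 determines only the exponent, and Theorem 9(a) omits the transitions at integer $b$. For non-uniform attributes we do not know the exact exponent, and the learner of Theorem 13 is not computationally efficient. Finally, independence is essential to our proofs. It would be useful to know which kinds of dependence among attributes allow a small $k$ to exploit a large training set.

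## Appendix A. Proof of Claim 4

Put $G_j=\phi_j^2-2\rho\phi_j\phi_{j+1}+\phi_{j+1}^2$. Then
$$G_j=(\phi_{j+1}-\rho\phi_j)^2+(1-\rho^2)\phi_j^2,\qquad G_{j-1}=(\phi_{j-1}-\rho\phi_j)^2+(1-\rho^2)\phi_j^2 .$$
With $u=j/d$, Eq. (5) reads $(1-u)(\phi_{j+1}-\rho\phi_j)=-u(\phi_{j-1}-\rho\phi_j)$. So $G_j\le G_{j-1}$ for $1\le j\le d/2$. Together with Eq. (4), this gives
$$(1-\rho^2)\phi_j^2\le G_s\qquad(s\le j\le d-s), \tag{A.1}$$
which proves the first assertion.

Now let $s\le\tau(\rho)d$, and write $q_j=q_\rho(j/d)$ and $t_j=\phi_{j+1}/\phi_j$. We have $t_0=q_0=\rho$ and
$$t_j=\frac{\rho-u/t_{j-1}}{1-u}.$$
The right side increases with $t_{j-1}>0$ and has $q_j$ as a fixed point. Since $q_{j-1}\ge q_j$, induction gives $t_j\ge q_j$ for $j\le s$. If $q_j'\le q_j$ is the other root of the quadratic, then
$$t_{j-1}-t_j=\frac{(t_{j-1}-q_j)(t_{j-1}-q_j')}{t_{j-1}}\ge0. \tag{A.2}$$
This proves (a). The lower bound in (b) follows from $\phi_s\ge\prod_{j<s}q_j$, because $q_\rho$ decreases.

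By Eq. (A.2), $\sum_{j=1}^s(t_{j-1}-q_j)^2\le\rho(t_0-t_s)\le\rho^2/2$. Using $q_j\ge\rho/2$ and the Cauchy–Schwarz inequality,
$$\sum_{j=1}^s\log\frac{t_{j-1}}{q_j}\le\frac2\rho\sum_{j=1}^s(t_{j-1}-q_j)\le\sqrt{2s}.$$
Since $\sum_{j=1}^s\log q_j\le-dI_\rho(s/d)$, the upper bound in (b) follows.

Finally, let $v=\sqrt{1-\rho^2}$. Then $0\le\rho-t_s\le\rho-\rho/(1+v)\le v$. Hence $G_s\le2v^2\phi_s^2$, and Eq. (A.1) gives (c). □

## Appendix B. Proofs of Claims 5 and 6

**Proof of Claim 5.** Let $z$ be the coordinatewise product of $x$ and a draw from $K_\alpha(x,\cdot)$. Its density is at most $1/\alpha$, and $\mathbb E\sum_iz_i=d\lambda_1$. By Jensen's inequality, $e^{td\lambda_1}\le(\cosh t)^d/\alpha$ for all $t$. Optimizing over $t$ gives $dJ(\lambda_1)\le\log(1/\alpha)$.

We have $\mathbb E\alpha\le2k/N$ and $\mathbb E\alpha^{-1}=N/k$. For a regular sequence, Markov's inequality therefore gives $\log(1/\alpha)=(1+o(1))dJ(\rho)$ with probability tending to one. By convexity of $J$, this bounds $\lambda_1$ as claimed.

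The Cramér–Chernoff estimate states that, for uniform $z$,
$$-\log\Pr(1-2|z|/d\ge t)=(1+o(1))\,dJ(t)$$
if $dt^2\to\infty$ and $t>0$ stays away from 1. By convexity again, for each small fixed $\eta$ and large $d$, the number $\alpha$ lies strictly between these tail probabilities at $t=(1+\eta)\rho$ and $t=(1-\eta)\rho$. This locates $r$. □

**Proof of Claim 6.** Let $w\in\{r-1,r\}$ and $\rho'=1-2w/(d-1)$.

(a) Since $d\rho^2\to\infty$, Claim 5 gives $\rho'/\rho\to1$ with probability tending to one. Then $s\le\tau(\rho')(d-1)$ for large $d$. Convexity gives $(d-1)I_{\rho'}(j/(d-1))\ge dI_{\rho'}(j/d)$. So Claim 4(b) and Eq. (2) yield, uniformly in $j\le s$,
$$\phi_j^{(d-1)}(w)\le\exp\big(-dI_\rho(j/d)+o(s)\big). \tag{B.1}$$
By Eq. (7) and Claim 4(c), $k\Lambda_s^2\le2e^{-\eta s+o(s)}\to0$.

(b) With probability at least $1-2\zeta$, all $N$ ranks lie in $[\zeta/N,1-\zeta/N]$. Then $\lambda_1\le\bar\rho$ by Claim 5, and $|1-2r/d|\le\bar\rho$ by the Chernoff bound. Hence $|\rho'|\le\bar\rho+O(1/d)\le(1+\rho_0)/2$ for large $d$. Induction in Eq. (5) gives
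$$|\phi_j^{(d-1)}(w)|\le(\bar\rho+C_sd^{-1/2})^j\qquad(j\le s+1).$$
The first assertion of Claim 4 and Eq. (7) complete the proof. □

## Appendix C. Proof of Claim 7

Condition on a value of $\alpha$ for which the conclusions of Claim 5 hold. This does not affect the distribution of $f$ or $x$. Put
$$\delta=r/d,\qquad\rho_r=1-2r/d,\qquad\rho_s=1-2s/d .$$
For large $d$ we have $s\le(1-\eta/2)\tau(\rho_r)d$. Writing $\tau=\tau(\rho_r)$, define $\Delta>0$ by
$$\Delta^2=\rho_r^2+\rho_s^2-1=4(\tau-s/d)(1-\tau-s/d)\ge c\rho^2. \tag{C.1}$$
The condition $\rho_r^2+\rho_s^2\ge1$ is symmetric in $r$ and $s$, so also $r\le\tau(\rho_s)d$. By Eq. (4), Claim 4 therefore applies to $\phi_s(w)$ in either variable.

*The signal.* By Claim 4(a), $\phi_s(w)$ is positive and decreasing on $0\le w\le r$. Since $\lambda_s$ is an average of these values,
$$\lambda_s\ge\phi_s(r)\ge\exp\big(-dI_\rho(s/d)-o(s)\big).$$
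The hypothesis on $k$ then gives $k\lambda_s^2\to\infty$.

*The remainder.* Write $f=\sqrt{2/\pi}\,P+R$. The values of $P$ at two points at distance $w$ have correlation $t=\phi_s(w)$. By Sheppard's formula, the values of $R$ there have covariance $\frac2\pi(\arcsin t-t)$, which has modulus at most $|t|^3$. Consequently
$$K_\alpha f(x)=\sqrt{2/\pi}\,\lambda_sP(x)+K_\alpha R(x),\qquad\mathbb E(K_\alpha R(x))^2\le\mathbb E|\phi_s(D)|^3, \tag{C.2}$$
where $D$ is the distance between two independent draws from $K_\alpha(x,\cdot)$. We show that
$$\mathbb E|\phi_s(D)|^3=o(\phi_s(r)^2). \tag{C.3}$$

For $r\le w\le d-r$, Claim 4(c) gives $|\phi_s(w)|\le\sqrt2\,\phi_s(r)$. For the other values of $w$ we use $\Pr(D=w)\le B(w)/\alpha$, where $B(w)=2^{-d}\binom dw$. By the symmetry $w\leftrightarrow d-w$,
$$\mathbb E|\phi_s(D)|^3\le3\phi_s(r)^3+\frac2\alpha\sum_{w<r}B(w)\phi_s(w)^3. \tag{C.4}$$

For $w<r$ we have $B(w+1)/B(w)\ge(1-\delta)/\delta$. Claim 4(a) gives
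$$\frac{\phi_s(w+1)}{\phi_s(w)}\ge q_{\rho_s}(\delta)=\frac{\rho_s+\Delta}{2(1-\delta)}.$$
Since $4\delta(1-\delta)=\rho_s^2-\Delta^2$, it follows that
$$\frac{B(w+1)\phi_s(w+1)^2}{B(w)\phi_s(w)^2}\ge\frac{\rho_s+\Delta}{\rho_s-\Delta}\ge e^{2\Delta}.$$
Next, $\alpha\lambda_1\ge\sum_{w<r}B(w)(1-2w/d)=\delta B(r)$. As $\delta$ stays away from zero, Claim 5 gives $B(r)/\alpha\le C\rho$. Finally, Claim 4(a) in the degree variable gives $\phi_s(w)\le(1-2w/d)^s$ for $w\le r$. Substituting these three bounds in Eq. (C.4),
$$\frac{\mathbb E|\phi_s(D)|^3}{\phi_s(r)^2}\le3\rho_r^s+C\rho\sum_{m=1}^re^{-2\Delta m}(\rho_r+2m/d)^s .$$

Split the sum at $m_0=d(\sqrt{\rho_r}-\rho_r)/2$. The last factor is at most $\rho_r^{s/2}$ for $m\le m_0$, and at most 1 otherwise. By Eq. (C.1), $\Delta\ge c\rho$ and $\Delta m_0\ge cd\rho^2$. So the right side is at most $C(\rho_r^{s/2}+e^{-cd\rho^2})$. Because $\rho_r/\rho\to1$ and $\rho\le\rho_0$, we have $\rho_r^s=(\rho^s)^{1+o(1)}\to0$. This proves Eq. (C.3).

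*The vote.* By Eqs. (C.2) and (C.3), $f(x)K_\alpha f(x)/\lambda_s-\sqrt{2/\pi}\,|P(x)|$ tends to zero in probability. Since $P(x)$ is standard normal and $k\lambda_s^2\to\infty$, we get $\sqrt k\,f(x)K_\alpha f(x)\to\infty$ in probability. When $f(x)K_\alpha f(x)=m>0$, Hoeffding's inequality bounds the probability of a wrong vote by $e^{-km^2/2}$. The average accuracy therefore tends to one. □

## Appendix D. Proofs of Theorems 8 and 9 and Corollary 11

**Proof of Theorem 8.** Fix a small $\eta>0$. Whenever $\sigma\le\tau(\rho)$, we have $dJ(\rho)\ge d\tau(\rho)\ge\sigma d\to\infty$, so $(N,k,\rho)$ is regular.

*Upper bound.* Suppose first that $\sigma\le(1-3\eta)\tau(\rho)$, and put $s=\lceil(1+\eta)\sigma d\rceil$. Take any sequence $k'\le k$, and define $\rho'\in[\rho,\rho_0]$ by $dJ(\rho')=\log(N/k')$. Then $(N,k',\rho')$ is regular, and $s\le(1-\eta)\tau(\rho')d$ for large $d$. By Eq. (3),
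$$\log N=dJ(\rho)+2dI_\rho(\sigma)\le dJ(\rho')+2dI_{\rho'}(\sigma).$$
The slope of $I_{\rho'}$ is at least $\log(1/\rho_0)$ on $[0,s/d]$. Hence
$$\log k'\le2dI_{\rho'}(\sigma)\le2dI_{\rho'}(s/d)-2\eta\sigma d\log(1/\rho_0).$$
Claim 6(a) applies, with a smaller constant in place of $\eta$. As the sequence $k'$ was arbitrary, the last term of Eq. (8) tends to zero uniformly in $k'\le k$. Eq. (9) and the concavity of $H$ give $\log W\le(1+\eta+o(1))\,dH(\sigma)$.

Suppose next that $\sigma>(1-3\eta)\tau(\rho)$. A learner can store $N$ instances and select $k'$ on $O(\log 2k)$ further ones, so $W=O(N)$. By Eq. (3) and concavity,
$$\log N\le dH(\max\{\sigma,\tau(\rho)\})\le\frac{dH(\sigma)}{1-3\eta}.$$

*Lower bound.* Put $s=\lfloor(1-\eta)\sigma d\rfloor$. If $\sigma\le\tau(\rho)$, then
$$\log k-2dI_\rho(s/d)\ge2\eta\sigma d\log(1/\rho_0),$$
and $\rho^s\le\rho_0^s\to0$. So Claim 7 applies, again with a smaller constant.

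If $\sigma>\tau(\rho)$, then $\sigma=\sigma_N$. Put $\rho^*=2\sqrt{\sigma(1-\sigma)}$, so that $\tau(\rho^*)=\sigma$. Eq. (3) gives $\rho^*\le\rho_0$ and $\log k^*=2dI_{\rho^*}(\sigma)\to\infty$. The preceding argument thus applies to the regular triple $(N,\lfloor k^*\rfloor,\rho^*)$, and $k^*\le k$.

In both cases $W\ge c\binom ds$. Since $s\to\infty$, we have $\log\binom ds=(1+o(1))dH(s/d)\ge(1-\eta-o(1))\,dH(\sigma)$. Letting $\eta\to0$ completes the proof. □

**Proof of Theorem 9.** For both upper bounds we use Claim 6(b) with $\zeta=\varepsilon/8$, followed by Eq. (9). In (a), $\bar\rho=d^{-1/2+o(1)}$, so $s=\lfloor b\rfloor$ makes $\sqrt k\,\Lambda_s$ tend to zero on the event of that claim. In (b), $\bar\rho\le\rho_0+o(1)$, so a large fixed $s$ makes it at most $\varepsilon/4$.

For the lower bound in (a), the case $b<1$ is immediate from the two constant concepts. Otherwise let $s=\lfloor b\rfloor$, $k'=\lceil k/\log d\rceil$ and $dJ(\rho')=\log(N/k')$. Then $d\rho'^2\to\infty$ and $\rho'\to0$. Moreover
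$$k'e^{-2dI_{\rho'}(s/d)}\ge k'(\rho'/2)^{2s}\to\infty,$$
so Claim 7 applies. □

**Proof of Corollary 11.** For (a), choose $k$ so that $N/k\to\infty$, $N/k\le d$ and $k/d^s\to\infty$. Claim 7 applies as in the last paragraph. For (b), the hypothesis and the concavity of $H$ give $s\le(1-\eta')\sigma_Nd$ for a fixed $\eta'>0$. Claim 7 applies with $k=\lfloor k^*\rfloor$, as in the proof of Theorem 8. The final assertion is Eq. (11). □

## Appendix E. Proof of Corollary 12

Take $s$ as in Appendix D. (In the case where that proof uses $k$-NN itself, there is nothing to show.) From $M$ instances compute $\hat g_S=M^{-1}\sum_iY_i\chi_S(x_i)$ for each $\chi_S\in\mathscr V_s$. To imitate $k'$-NN at $x$, draw $\alpha$ and form
$$\hat p(x)=\sum_{\chi_S\in\mathscr V_s}\lambda_{|S|}(\alpha)\,\hat g_S\,\chi_S(x).$$
Then output a random label with mean $\Phi_{k'}(\hat p(x))$. By Parseval's identity and the Lipschitz bound, given $\alpha$,
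$$\mathbb E\|\Phi_{k'}(\hat p)-\Phi_{k'}(K_\alpha g)\|_2^2\le k'\Lambda_s^2+\frac{k'}M\sum_{\chi_S\in\mathscr V_s}\lambda_{|S|}^2 .$$
The first term was bounded in Appendix D. For fixed $k$, the second is as small as we wish with $M=Cd^s$.

In the setting of Theorem 8, Eqs. (4), (7) and (B.1) bound both $|\lambda_{j+1}|$ and $|\lambda_{d-j}|$ by $\exp(-dI_{\rho'}(j/d)+o(s))$ for $j<s$. Each has multiplicity at most $de^{dH(j/d)}$. The function $H-2I_{\rho'}$ is nondecreasing, and $\log k'\le2dI_{\rho'}(s/d)$. Hence
$$k'\sum_{\chi_S\in\mathscr V_s}\lambda_{|S|}^2\le3sd\,e^{dH(s/d)+o(s)}=e^{(1+o(1))dH(s/d)},$$
so a sample of size $e^{(1+o(1))dH(s/d)}$ suffices.

In both cases the learner selects $k'$ on $O(\log2k)$ further instances. Since $k$ and $\dim\mathscr V_s$ are $O(M)$, its running time is polynomial in $M$ and $d$. □

## Appendix F. Proof of Theorem 13

We construct a finite family $\mathscr F$ of randomized classifiers. In every admissible domain, some member of $\mathscr F$ will be as accurate as the best rule in the list, up to $o(1)$. Maximizing empirical accuracy over $\mathscr F$ with $O(\varepsilon^{-2}\log|\mathscr F|)$ instances then proves the theorem.

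The event $\alpha<1/(Nd)$ has probability at most $1/d$ and may be ignored. For now, fix a rule, an admissible $\mu$ and $\alpha\ge1/(Nd)$.

*Domination by a product kernel.* Call $x$ typical if $\mu(x)\le e^{-h(\mu)+\gamma d/2}$. By Chebyshev's inequality, $x$ is typical with probability $1-O(1/d)$. For $\theta\ge0$, let
$$T_\theta(x,y)=\mu(y)\,e^{-\theta\,\mathrm{dist}(x,y)}/Z_x(\theta),$$
where $Z_x(\theta)$ normalizes the row. This kernel is a product over the attributes.

Fix a typical $x$, and let $\pi(w)$ be the mass at distance $w$ from it. Then $\pi$ is the distribution of a sum of independent Bernoulli variables, each with odds at most $1/p_0$. It is therefore log-concave, and
$$\pi(w)\le\mu(x)\binom dwp_0^{-w},\qquad\frac{\pi(w)}{\pi(w-1)}\le\frac d{wp_0}.$$
The radius $r$ at $x$ satisfies $\sum_{w\le r}\pi(w)\ge\alpha\ge\mu(x)e^{\gamma d/2}/d$, which forces $r\ge cd$. Define $\theta$ by $e^\theta=\max\{1,\pi(r)/\pi(r-1)\}$. Then $\theta$ is at most a constant $\theta_0$.

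If $\theta=0$, then $\pi$ has a mode below $r$, so $\alpha\ge1/(d+1)$. If $\theta>0$, then $r-1$ is a mode of $\pi(w)e^{-\theta w}$, so
$$\alpha\ge\pi(r-1)\ge\frac{Z_x(\theta)e^{\theta(r-1)}}{d+1}.$$
In either case $K_\alpha(x,y)\le(d+1)e^\theta\,T_\theta(x,y)$ for all $y$. Rounding $\theta$ down to a multiple of $1/d$ changes $T_\theta$ by a bounded factor. The typical instances thus split into $O(d)$ sets $X_\theta$, with $K_\alpha(x,y)\le Cd\,T_\theta(x,y)$ for $x\in X_\theta$.

*Counting singular values.* Let $K^{\theta,w}$ be the restriction of $K_\alpha$ to the pairs with $x\in X_\theta$ and $\mathrm{dist}(x,y)=w$. Let $\nu=\mu T_\theta$, which is a product distribution. Regard $K^{\theta,w}$ and $T_\theta$ as operators from $L^2(\nu)$ to $L^2(\mu)$. Both have nonnegative entries, and $T_\theta$ is a contraction. Hence $\|K^{\theta,w}\|\le Cd$, and for every integer $m\ge1$,
$$\operatorname{tr}\big(K^{\theta,w}(K^{\theta,w})^*\big)^m\le(Cd)^{2m}\operatorname{tr}(T_\theta T_\theta^*)^m .$$

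The operator $T_\theta T_\theta^*$ is a tensor product of $d$ positive semidefinite Markov matrices, each of order at most $1/p_0$. Every row of a factor of $T_\theta$ dominates $e^{-\theta_0}$ times the distribution of that attribute. So the rows of each factor of $T_\theta T_\theta^*$ have a common part of mass $e^{-\theta_0}$. All eigenvalues of the factor but one are then at most $\kappa=1-e^{-\theta_0}$, and
$$\operatorname{tr}(T_\theta T_\theta^*)^m\le\exp(d\kappa^m/p_0).$$

Put $\beta=1/(kd^3)$, and choose $m=O(\log(2+d/\ell))$ with $d\kappa^m\le\ell$. The number of singular values of $K^{\theta,w}$ above $\beta$ is at most
$$Q=(Cd/\beta)^{2m}e^{\ell/p_0}\le\exp\big(C\ell\log(2+d/\ell)\big).$$
The image of the unit ball under $K^{\theta,w}$ is therefore covered by $(Cd/\beta)^Q$ balls of radius $2\beta$ in $L^2(\mu)$.

*Covering the classifiers.* For $x\in X_\theta$, a neighbor has distance $w$ and label $b\in\{-1,1\}$ with probability $K^{\theta,w}\big(\frac{1+bg}2\big)(x)$. The function $\frac{1+bg}2$ lies in the unit ball of $L^2(\nu)$. Assign to each $g$ a covering ball for each of the $O(d^2)$ triples $(\theta,w,b)$.

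Suppose that $g$ and $g'$ receive the same balls. Given $\alpha$, the $k$ pairs (distance, label) are independent. So their joint distributions under $g$ and $g'$ differ in total variation, on average over $x$, by at most
$$O(kd^2\beta)+O(1/d)=O(1/d).$$
For each assignment that occurs, choose one representative $g'$. Put into $\mathscr F$ the randomized classifier that applies the rule to $k$ pairs generated from $K_\alpha(x,\cdot)$ and $g'$. This adds at most $\exp(Cd^2Q\ell)$ classifiers. For every $g$, one of them has accuracy within $O(1/d)$ of that of the rule given $\alpha$.

*Removing the dependence on $\alpha$ and $\mu$.* Round $\alpha$ up to a multiple of $(Nd)^{-3}$. This changes $K_\alpha(x,\cdot)$ by at most $(Nd)^{-2}$ in total variation, and the prediction by $o(1)$.

Next, divide the range of each attribute probability into intervals of length $(Nd)^{-2}$. Keep one admissible $\mu$ from each cell that contains any. Replacing $\mu$ by its representative, with $g$ unchanged, changes the distribution of $N+1$ labeled instances by $o(1)$ in total variation. It therefore changes the accuracy of every rule, and of every fixed classifier, by $o(1)$.

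Since $\log N=O(d)$, there are $e^{O(d^2)}$ combinations of a rule, a rounded $\alpha$ and a representative $\mu$. Let $\mathscr F$ be the union of their families. The accuracy of a rule is an average over $\alpha$, so some member of $\mathscr F$ matches it up to $o(1)$. Finally,
$$\log|\mathscr F|\le Cd^2Q\ell\le\exp\big(C\ell\log(2+d/\ell)\big),$$
with a larger $C$ on the right. □

## References

[1] D. Aha, D. Kibler, M. Albert, Instance-based learning algorithms, Mach. Learning 6 (1991) 37–66.

[2] K. Chaudhuri, S. Dasgupta, Rates of convergence for nearest neighbor classification, in: Advances in Neural Information Processing Systems 27, 2014.

[3] T. Cover, P. Hart, Nearest neighbor pattern classification, IEEE Trans. Inform. Theory 13 (1967) 21–27.

[4] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, New York, 2001.

[5] S. Dudani, The distance-weighted k-nearest-neighbor rule, IEEE Trans. Systems Man Cybernet. 6 (1976) 325–327.

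[6] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021) 1029–1054.

[7] P. Hall, B. Park, R. Samworth, Choice of neighbor order in nearest-neighbor classification, Ann. Statist. 36 (2008) 2135–2152.

[8] G. Kalai, N. Linial, On the distance distribution of codes, IEEE Trans. Inform. Theory 41 (1995) 1467–1472.

[9] P. Langley, W. Iba, Average-case analysis of a nearest neighbor algorithm, in: Proc. 13th Internat. Joint Conf. on Artificial Intelligence, 1993, pp. 889–894.

[10] N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, J. Assoc. Comput. Mach. 40 (1993) 607–620.

[11] R. McEliece, E. Rodemich, H. Rumsey, L. Welch, New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities, IEEE Trans. Inform. Theory 23 (1977) 157–166.

[12] S. Mei, T. Misiakiewicz, A. Montanari, Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration, Appl. Comput. Harmon. Anal. 59 (2022) 3–84.

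[13] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[14] S. Okamoto, N. Yugami, Effects of domain characteristics on instance-based learning algorithms, Theoret. Comput. Sci. 298 (2003) 207–233.

[15] Y. Polyanskiy, Hypercontractivity of spherical averages in Hamming space, SIAM J. Discrete Math. 33 (2019) 731–754.

[16] J. Simon, A eigenframework for the generalization of 1NN, blog post, 2024, james-simon.github.io/blog/1nn-eigenframework.

[17] C. Stone, Consistent nonparametric regression, Ann. Statist. 5 (1977) 595–620.

[18] G. Szegő, Orthogonal Polynomials, 4th Edition, American Mathematical Society, Providence, RI, 1975.

[19] N. Weinberger, O. Shayevitz, Self-predicting Boolean functions, arXiv:1801.04103, 2018.

[20] J. Zavatone-Veth, C. Pehlevan, Nadaraya–Watson kernel smoothing as a random energy model, arXiv:2408.03769, 2024.
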